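\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Efficiency in atomic signaling games beyond the rare-mutation limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\ge3$ agents who play a signaling game with $m$ objects and $n$ symbols. A revising agent imitates a fittest agent or, with probability $\epsilon$, mutates. Fox, Touri and Shamma stated that exactly the efficient homogeneous states survive as $\epsilon\to0$. For $m=n$ we strengthen this to a bound valid for every $N$ and $\epsilon$: if the revision probabilities are bounded away from $0$ and $1$, the stationary distribution is within $(C\epsilon)^{\lceil N/2\rceil-1}$ of an explicit mixture of product measures centered at efficient languages. The constant does not depend on $N$, and the exponent is optimal. For $m\ne n$ we show that the statement is false, since every homogeneous state is stochastically stable. Large populations nevertheless select efficient languages, even when mutations are frequent. If $m\neq n$, the agents share a revision probability, and $e^{-N^\kappa}\le\epsilon\le\bar\epsilon$ for fixed $\kappa,\bar\epsilon\in(0,1)$, then the language being imitated is efficient with stationary probability $1-O(1/\log N)$. We determine the average fitness to the same accuracy.
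\end{abstract}

\section{Introduction}

Cells, animals and artificial agents exchange signals whose meaning nobody has fixed in advance. It is natural to ask whether adaptation by individuals is enough to make these signals as informative as they can be.

Signaling games \cite{Lewis} make the question precise. A speaker encodes one of $m$ objects by one of $n$ symbols, a hearer decodes the symbol, and both are rewarded if the object is recovered. A language consists of an encoding and a decoding rule. It is called aligned if it conveys $\min\{m,n\}$ objects, the largest possible number.

Adaptation does not always produce an aligned language. In a continuum of agents, the replicator dynamics can converge to inefficient states from a set of positive measure \cite{Huttegger,Paw08}. Reinforcement learning can also settle on inefficient languages \cite{HST}. In finite, or atomic, populations, Pawlowitsch \cite{Paw07} found that weak selection in the Moran process favors efficient languages. The work closest to ours is that of Fox, Touri and Shamma \cite{FTS}, in which each of $N$ agents, when revising, copies a fittest agent or mutates with probability $\epsilon$. Their main theorem \cite[Theorem 2]{FTS} asserts that the stochastically stable states, in the sense of \cite{KMR,Young}, are exactly those in which everybody speaks the same aligned language. This concerns the limit $\epsilon\to0$ with $N$ fixed, and gives no information about a large population with a given mutation rate. The interplay of the two limits has been studied for two-strategy games \cite{San10,San12}, and Fudenberg and Imhof \cite{FI08} treat imitation when $\epsilon\to0$ first and $N\to\infty$ afterwards. We know of no earlier result that is uniform in $N$ for the dynamics of \cite{FTS}.

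We prove three theorems about these dynamics, all for $N\ge3$. In the quantitative bounds, the revision probabilities $p_1,\dots,p_N$ are bounded away from $0$ and $1$.
\begin{itemize}
\item For $m\ne n$ the theorem of \cite{FTS} fails: every homogeneous state is stochastically stable, however poor its language. The limiting probability of the inefficient states has exact order $N^{1-N}\prod_kp_k$ (Theorem~\ref{thm:stable}).
\item For $m=n$ the theorem is true and has a non-asymptotic form. We identify the stationary distribution up to an error $(C\epsilon)^{\lceil N/2\rceil-1}$, where $C$ is independent of $N$ and the exponent is optimal (Theorem~\ref{thm:equal}). Thus one sufficiently small mutation rate serves all population sizes.
\item For $m\ne n$ and a common revision probability, a large population imitates aligned languages at all but a fraction $O(1/\log N)$ of times. This holds uniformly for $e^{-N^\kappa}\le\epsilon\le\bar\epsilon$, with any fixed $\kappa,\bar\epsilon\in(0,1)$, and in particular for every fixed $\epsilon\in(0,1)$ (Theorem~\ref{thm:large}).
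\end{itemize}

The first theorem uses the embedded chain of Fudenberg and Imhof \cite{FI06}. The second compares the cost of leaving a convention with the cost of reaching one, in the spirit of Ellison \cite{Ellison}. The third rests on a monotonicity property of best replies in signaling games, which lets us show that a single spare symbol suffices to break every cycle of miscoordination.

Section~2 sets up the game. Section~3 describes the dynamics and proves the first two theorems, and Section~4 proves the third. Section~5 lists the cases that remain open. An appendix recalls the reduction used for rare mutations.

\section{Signaling Games}

\subsection{Setup}

Let $I$ be a set of $m\ge2$ objects and $J$ a set of $n\ge2$ symbols. A \emph{language} is a pair $L=(P,Q)$ of binary row-stochastic matrices, of sizes $m\times n$ and $n\times m$. We write $\cL$ for the set of languages and $K=|\cL|$.

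We regard $I$ and $J$ as the two \emph{sides} of a vertex set $V$, and a language as a map sending each vertex to the opposite side. Thus $L(i)=j$ if $P_{ij}=1$, and $L(j)=i$ if $Q_{ji}=1$. We say that $v$ \emph{points to} $L(v)$. The payoff when $L$ meets $L'=(P',Q')$ is
\begin{equation}\label{eq:pi}
\pi(L,L')=\tr(PQ')+\tr(P'Q)=\#\{v\in V: L'(L(v))=v\},
\end{equation}
which is symmetric in $L$ and $L'$.

A \emph{lock} is a pair of vertices that point to each other, and its two vertices are called \emph{locked}. The number of locks is $u(L)=\tr(PQ)$, so $\pi(L,L)=2u(L)$. A language is \emph{aligned} if $u(L)=\min\{m,n\}$. Neither the game nor the dynamics below change when the sides are exchanged, so \emph{we assume $m\le n$ from now on}.

\subsection{The atomic signaling game}

A state assigns a language $L_k$ to each of $N\ge3$ agents. The fitness of agent $k$ and the average fitness are
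\[
f_k=\frac1{N-1}\sum_{l\ne k}\pi(L_k,L_l),\qquad W=\frac1N\sum_kf_k\le 2m .
\]
A language is \emph{fittest} if an agent of maximal fitness speaks it. The state $L^N$ in which everybody speaks $L$ is \emph{homogeneous}. The set $\cO$ of \emph{optimal} states consists of the $L^N$ with $L$ aligned.

When two agents are compared, their payoff against each other cancels:
\begin{equation}\label{eq:compare}
(N-1)(f_k-f_l)=\sum_{h\ne k,l}\big(\pi(L_k,L_h)-\pi(L_l,L_h)\big).
\end{equation}
In particular, if $r$ agents speak $B$ and the others speak $A$, with $1\le r\le N-1$, then
\begin{equation}\label{eq:two}
(N-1)(f_B-f_A)=(N-1-r)\big(\pi(B,A)-\pi(A,A)\big)+(r-1)\big(\pi(B,B)-\pi(B,A)\big).
\end{equation}
The following improving mutation is the one used in \cite[Claim 2]{FTS}.

\begin{proposition}\label{prop:improve}
For every unaligned $A$ there is a language $A^+$ that differs from $A$ at no more than two vertices and has $u(A^+)=u(A)+1$. In a population speaking only $A$ and $A^+$, the language $A^+$ is fittest if it has one speaker, and is the only fittest language if it has at least two.
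\end{proposition}
\begin{proof}
Choose an unlocked object $i$ and an unlocked symbol $j$, and make them point to each other. At most one of $A(i)=j$ and $A(j)=i$ holds. Hence \eqref{eq:pi} gives
\[
\pi(A,A)\le\pi(A^+,A)\le\pi(A,A)+1<\pi(A^+,A^+),
\]
and the assertion follows from \eqref{eq:two}.
\end{proof}

\section{Evolutionary Dynamics}

\subsection{The model}

We use the dynamics of \cite{FTS}. Fix a mutation radius $d\ge1$. Let $M(L,\cdot)$ be the uniform distribution on the languages that differ from $L$ at no more than $2d$ vertices; this is the $d$-disk of \cite{FTS}. In each period the agents move independently, given the current state.
\begin{itemize}
\item Agent $k$ is active with probability $p_k\in(0,1)$. An inactive agent keeps her language.
\item With probability $1-\epsilon$, an active agent copies a uniformly chosen agent of maximal fitness.
\item With probability $\epsilon$, she instead draws a language from $M(L_k,\cdot)$.
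\end{itemize}
For $0<\epsilon<1$ the transition matrix $\cP$ is irreducible, and we denote its stationary distribution by $\mu_\epsilon$. A state is \emph{stochastically stable} if it has positive mass under $\mu_0=\lim_{\epsilon\to0}\mu_\epsilon$.

We fix bounds $0<p_-\le p_k\le p_+<1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m,n,d,p_-,p_+$. We write $a\asymp b$ if $cb\le a\le Cb$.

The effect of a mutation on one vertex is simple. If $L'$ is drawn from $M(L,\cdot)$, all values of $L'(v)$ other than $L(v)$ are equally likely. The value $L(v)$ is at least as likely as each of them, because resetting $v$ keeps a language in the disk. So the law of $L'(v)$ is
\begin{equation}\label{eq:lambda}
\lambda_v\,\delta_{L(v)}+(1-\lambda_v)\,U_v ,
\end{equation}
where $U_v$ is uniform on the side opposite to $v$, and $\lambda_v\in[0,1)$ depends only on the side of $v$. For quantities of this kind we use the subscripts $I$ and $J$. Put
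\begin{equation}\label{eq:Weps}
\beta_v=\frac{1-\epsilon}{1-\epsilon\lambda_v},\qquad W_\epsilon=2+2(m-1)\beta_I\beta_J .
\end{equation}
Since $\beta_v\ge1-\epsilon$, we have $0\le 2m-W_\epsilon\le4(m-1)\epsilon$. If mutations are unrestricted, then $\lambda_v=0$ and $W_\epsilon=2+2(m-1)(1-\epsilon)^2$.

To interpret $W_\epsilon$, suppose that every imitating agent copied one fixed aligned language $A$. The agents would then be independent Markov chains. Whatever her revision probability, each would have the stationary law
\begin{equation}\label{eq:nu}
\nu_A=(1-\epsilon)\sum_{r\ge0}\epsilon^rM^r(A,\cdot),
\end{equation}
since $\nu_A=(1-\epsilon)\delta_A+\epsilon\nu_AM$. Under $\nu_A$, the image of $v$ has law $\beta_v\delta_{A(v)}+(1-\beta_v)U_v$. It follows from \eqref{eq:pi} that the mean of $W$ under $\nu_A^{\otimes N}$ is $W_\epsilon$. Thus $2m-W_\epsilon$ is the loss caused by mutation alone.

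\subsection{Stochastically stable states}

Take objects $1,2$ and symbols $a,b,c$, and consider the languages
\[
\begin{array}{llllll}
A:&1\mapsto a,&2\mapsto b,&a\mapsto1,&b\mapsto2,&c\mapsto1,\\
B:&1\mapsto c,&2\mapsto b,&a\mapsto1,&b\mapsto2,&c\mapsto2.
\end{array}
\]
Here $A$ is aligned and $u(B)=1$, yet $\pi(B,A)=\pi(A,A)=4$. By \eqref{eq:two}, a single $B$-mutant is as fit as the residents, and all of them may copy her. So one mutation can lower $\tr(PQ)$, contrary to a step in the proof of \cite[Claim 3]{FTS}. Such losses can be repeated, with the following consequence.

\begin{theorem}\label{thm:stable}
Let $m\ne n$, $N\ge3$ and $d\ge1$. The stochastically stable states are exactly the homogeneous states. Moreover, if all $p_k\in[p_-,p_+]$, then
\[
1-\mu_0(\cO)\asymp N^{1-N}\prod_{k=1}^Np_k .
\]
\end{theorem}

We first show that single mutations connect all languages, and then estimate how likely they are to take over. Write $A\to B$ if the two languages differ at no more than two vertices and $\pi(B,A)\ge\pi(A,A)$. By \eqref{eq:two}, a single $B$-mutant among $A$-speakers is then fittest and takes over with positive probability, as observed in \cite[Claim 1]{FTS}. By \eqref{eq:pi}, the payoff inequality holds under the following condition:
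\begin{equation}\label{eq:rule}
\text{each changed vertex $v$ is unlocked in $A$, or is redirected to a vertex that points to $v$ in $A$.}
\end{equation}

\begin{claim}\label{cl:connected}
If $m<n$, the directed graph $(\cL,\to)$ is strongly connected.
\end{claim}
\begin{proof}
The edges $A\to A^+$ lead from every language to an aligned one.

Next, the aligned languages are mutually reachable. In an aligned language, \eqref{eq:rule} lets us redirect an unlocked symbol $j$ to any object $i$, and then redirect $i$ to $j$. So we can move any object to any unlocked symbol while staying aligned. To obtain a prescribed injection $I\to J$, place the objects one at a time, first moving the current occupant of the target symbol, if there is one, to an unlocked symbol. This never disturbs an object already placed. Finally, redirect the unlocked symbols as required.

It remains to show that every unaligned $B$ is reachable from a language with $u(B)+1$ locks. By induction, it is then reachable from an aligned language. Redirecting an unlocked vertex without creating a lock is an edge in both directions, so we may first modify $B$ by such changes.

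There is an unlocked object $i$, and there are at least two unlocked symbols. If $B(i)$ is locked, redirect some unlocked symbol to a locked object, and then redirect $i$ to that symbol. We may therefore assume that $j=B(i)$ is unlocked. By redirecting another unlocked symbol $j'$, we may also assume that $B(j')=i$.

Now let $A$ agree with $B$ except that $A(i)=j'$ and $A(j)=i$. Its locks are those of $B$ together with $\{i,j'\}$. In $A$, the symbol $j$ is unlocked and points to $i$. Hence $A\to B$ by \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\phi_k(A,B)$ be the probability that the mutation-free dynamics end at $B^N$, starting with agent $k$ speaking $B$ and everybody else speaking $A$. Let $R$ be the stochastic matrix on $\cL$ with off-diagonal entries
\begin{equation}\label{eq:R}
R(A,B)=\frac1N\sum_kp_k\,M(A,B)\,\phi_k(A,B).
\end{equation}
By Claim~\ref{cl:connected}, $R$ is irreducible. By Proposition~\ref{prop:embedded} in the appendix, $\mu_0$ is carried by the homogeneous states and is the stationary distribution of $R$. This proves the first assertion.

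Put $\theta=N^{1-N}\prod_kp_k$. Let $A$ be aligned and $B$ unaligned. If $\pi(B,A)<2m$, a single $B$-mutant is never copied, and $\phi_k(A,B)=0$. If $\pi(B,A)=2m$, then \eqref{eq:two} shows that all agents tie when $r=1$, and that only $A$ is fittest when $2\le r\le N-1$. So $B$ can take over only by a jump from $r=1$ to $r=N$. If the single mutant is agent $l$, this jump has probability
\[
\Big(1-p_l+\frac{p_l}N\Big)\prod_{k\ne l}\frac{p_k}N\asymp\theta .
\]
From $r=1$, the language $B$ disappears in one step with probability at least $p_-(1-1/N)^N\ge p_-/4$. The expected number of periods with $r=1$ is therefore at most $C$, and $\phi_k(A,B)\asymp\theta$.

Every aligned $A$ has a neighbor $B$ of the second kind: take an unlocked symbol $j$, redirect the object $A(j)$ to $j$, and redirect $j$ to another object. Thus the chain $R$ leaves the aligned languages with probability $\asymp\theta$ from each of them.

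Now let $A$ be unaligned. With probability at least $(1-p_+)\big(1-(1-p_-/N)^{N-1}\big)\ge c$, a single $A^+$-mutant stays inactive and is copied by somebody. By Proposition~\ref{prop:improve}, $A^+$ then takes over almost surely. So $R(A,A^+)\ge c$, and the mean time for $R$ to reach an aligned language from an unaligned one lies between $1$ and $C$.

The stationary mass of the unaligned languages equals the flow into them times the mean length of a visit. Hence $1-\mu_0(\cO)\asymp\theta\,\mu_0(\cO)$. Since $\theta\le1$, the estimate follows.
\end{proof}

\subsection{Equally many objects and symbols}

For $m=n$ we can describe the whole stationary distribution. With $\nu_A$ as in \eqref{eq:nu}, let
\[
\nu_\epsilon=\frac1{m!}\sum_{A\text{ aligned}}\nu_A^{\otimes N},
\]
and write $\|\cdot\|$ for total variation distance.

\begin{theorem}\label{thm:equal}
Let $m=n$, $d\ge1$, and all $p_k\in[p_-,p_+]$. There is $C=C(m,d,p_-,p_+)$ such that, for all $N\ge3$ and $0<\epsilon<1$,
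\[
\|\mu_\epsilon-\nu_\epsilon\|\le(C\epsilon)^{\lceil N/2\rceil-1}.
\]
For each fixed population, the left side has exact order $\epsilon^{\lceil N/2\rceil-1}$ as $\epsilon\to0$.
\end{theorem}

The proof shows that $\nu_\epsilon$ is nearly stationary and that $\cO$ can be reached from everywhere. We may assume $\epsilon\le1/2$. Put $g=\lceil N/2\rceil$.

\begin{claim}\label{cl:majority}
We have $\|\nu_\epsilon\cP-\nu_\epsilon\|\le2^N\epsilon^g$.
\end{claim}
\begin{proof}
Let $A$ be aligned, and suppose that exactly $r<N/2$ agents do not speak $A$. Use \eqref{eq:compare} to compare an $A$-speaker with a speaker of a language that differs from $A$ at $s\ge1$ vertices. Since $A$ is an involution of $V$, each of the other $N-r-1$ speakers of $A$ contributes $s$. Each of the remaining $r-1$ agents contributes at least $-s$. The total is at least $s(N-2r)>0$, so $A$ is the only fittest language.

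At these states, $\cP$ agrees with the chain in which imitators always copy $A$, and that chain preserves $\nu_A^{\otimes N}$. Since $\nu_A(A)\ge1-\epsilon$, the other states have mass at most $\binom Ng\epsilon^g$ under $\nu_A^{\otimes N}$. Now average over $A$.
\end{proof}

\begin{claim}\label{cl:reach}
There is an integer $T\le C/\epsilon$ such that $\cP^T(z,\cO)\ge c^N$ for every state $z$.
\end{claim}
\begin{proof}
Some language is spoken by at least a fraction $1/K$ of the fittest agents. So the state is homogeneous after one step with probability at least $(p_-/2K)^N$.

Put $s=\lceil1/\epsilon\rceil$, and consider a block of $s+2$ steps starting from $A^N$. Note that $(1-\epsilon)^{s+2}\ge1/32$. If $A$ is aligned, then with probability at least $32^{-N}$ nobody mutates and the state is unchanged. If $A$ is unaligned, consider for each $t\in\{1,\dots,s\}$ the following event:
\begin{itemize}
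\item the only mutation of the block is that of agent $1$ to $A^+$, in step $t$;
\item in step $t+1$ only agent $2$ is active, and she copies agent $1$;
\item in step $t+2$ everybody is active.
\end{itemize}
These events are disjoint. By Proposition~\ref{prop:improve}, each leads to $(A^+)^N$, and their total probability is at least
\[
s\cdot\frac{p_-\epsilon}K\cdot\frac{p_-}N(1-p_+)^N\cdot p_-^N\cdot32^{-N}\ge c^N .
\]
Using $m$ consecutive blocks, we obtain the claim with $T=1+m(s+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
As in \cite{FTS}, we use the fact that relabeling the objects commutes with $\cP$ and acts transitively on $\cO$. If a distribution $\sigma$ is invariant under relabeling, then so is $\sigma\cP^T$. By Claim~\ref{cl:reach}, $\sigma\cP^T$ therefore dominates $c^N$ times the uniform distribution on $\cO$.

Both $\mu_\epsilon$ and $\nu_\epsilon$ are invariant, and hence so are the positive and negative parts of their difference. Applying the preceding observation to these parts, and then Claim~\ref{cl:majority}, gives
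\[
\|\mu_\epsilon-\nu_\epsilon\|\le\|\mu_\epsilon\cP^T-\nu_\epsilon\cP^T\|+\|\nu_\epsilon\cP^T-\nu_\epsilon\|\le(1-c^N)\|\mu_\epsilon-\nu_\epsilon\|+T2^N\epsilon^g .
\]
Thus $\|\mu_\epsilon-\nu_\epsilon\|\le C^N\epsilon^{g-1}$. Since $N\le4(g-1)$, the upper bound follows.

For the lower bound, let the constants depend on $N$. Number both sides $1,\dots,m$, and let $A$ be the identity language. Obtain $B$ from $A$ by redirecting object $1$ to symbol $2$. Obtain $B'$ from $A$ by exchanging the images of symbols $1$ and $2$. Let $z$ be a state with one speaker of $B$, $g-1$ speakers of $B'$, and $N-g$ speakers of $A$.

The upper bound gives $\mu_\epsilon(A^N)\to1/m!$, so $\mu_\epsilon(z)\ge\mu_\epsilon(A^N)\cP(A^N,z)\ge c\epsilon^g$ for small $\epsilon$. At $z$, equation \eqref{eq:compare} gives
\[
(N-1)(f_B-f_A)=2g-N\ge0,\qquad (N-1)(f_{B'}-f_A)=-2(N-3)\le0 .
\]
Hence $B$ is fittest and $\cP(z,B^N)\ge c$. The state $B^N$ is left with probability at most $N\epsilon$, so balancing its inflow and outflow gives $\mu_\epsilon(B^N)\ge c\epsilon^{g-1}$. On the other hand, $\nu_\epsilon(B^N)\le\epsilon^N$, because $B$ is unaligned.
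\end{proof}

\subsection{Discussion}

Letting $\epsilon\to0$ in Theorem~\ref{thm:equal} shows that $\mu_0$ is uniform on $\cO$, which is the theorem of \cite{FTS} for $m=n$. Together with Theorem~\ref{thm:stable}, this determines the stochastically stable states for all $m,n\ge2$, $N\ge3$ and $d\ge1$. Theorem~\ref{thm:equal} also gives $2m-\E W\le C\epsilon$ under $\mu_\epsilon$ for every $N$. For small fixed $\epsilon$, it shows that $\E W$ converges to $W_\epsilon$ exponentially fast in $N$.

For $m<n$, Theorem~\ref{thm:stable} restores efficiency only if $\epsilon\to0$ before $N\to\infty$. The proof of Theorem~\ref{thm:equal} does not extend, because a majority no longer protects an aligned language. There is also a second obstacle. By \eqref{eq:two}, two languages that do better against each other than against themselves can take turns as the fittest. The next section deals with both difficulties.

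\section{Frequent mutations and spare symbols}

\begin{theorem}\label{thm:large}
Let $m\ne n$, $d\ge1$, and $p_k=p\in(0,1)$ for all $k$. Fix $\kappa,\bar\epsilon\in(0,1)$. There is $C=C(m,n,d,p,\kappa,\bar\epsilon)$ such that the following holds under $\mu_\epsilon$ for all $N\ge3$ and $e^{-N^\kappa}\le\epsilon\le\bar\epsilon$. A uniformly chosen fittest agent speaks an aligned language with probability at least $1-C/\log N$, and
\[
\E\,|W-W_\epsilon|\le\frac C{\log N}.
\]
\end{theorem}

In this section, constants may depend on $m,n,d,p,\kappa,\bar\epsilon$, and we may assume that $N$ is large. We first construct a deterministic path from any state to an aligned language. We then show that the population follows it with a probability that is not too small. Finally, we show that alignment, once reached, is essentially retained for much longer than it took to reach.

Let $x_t(v,w)$ be the fraction of agents in whose language $v$ points to $w$ at time $t$. By \eqref{eq:pi}, an agent speaking $L$ has fitness $f$ given by
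\begin{equation}\label{eq:fit}
(N-1)f=N\sum_{v\in V}x_t(L(v),v)-2u(L).
\end{equation}
Let $\ell_t$ be the distribution of the language of a uniformly chosen fittest agent, and let $\ell_t(v,w)=\ell_t\{L:L(v)=w\}$. Put
\[
\gamma=p(1-\epsilon),\qquad \alpha_v=1-p+p\epsilon\lambda_v,\qquad S=\lceil\gamma^{-1}\log N\rceil .
\]
Then $1-p\le\alpha_v\le1-\gamma$, $\ \beta_v=\gamma/(1-\alpha_v)$, and $(1-\gamma)^S\le1/N$. We remove the uniform background of mutants by setting
\[
Z_t(v,w)=\frac{x_t(v,w)-(1-\beta_v)U_v(w)}{\beta_v}.
\]
By \eqref{eq:lambda}, the conditional mean of $x_{t+1}(v,w)$ given the past is $\alpha_vx_t(v,w)+\gamma\ell_t(v,w)+p\epsilon(1-\lambda_v)U_v(w)$. Equivalently,
\begin{equation}\label{eq:mean}
\E[Z_{t+1}(v,w)\mid\text{past}]=\alpha_vZ_t(v,w)+(1-\alpha_v)\ell_t(v,w).
\end{equation}

\subsection{A path to alignment}

Consider arrays $Y(v,w)$ indexed by vertices on opposite sides. Call $Y$ \emph{admissible} if $\sum_wY(v,w)=1$ for all $v$, and all entries have absolute value at most $C_0=1/(1-\bar\epsilon)$. Each $Z_t$ is admissible. Call a language \emph{nondegenerate} if it is constant on neither side.

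\begin{claim}\label{cl:path}
For every admissible $Y_0$ there are nondegenerate languages $\Lambda_0,\dots,\Lambda_{T-1}$, with $T\le m(m+1)S$, having the following properties. The last $S$ of them are equal and aligned. The arrays defined by
\begin{equation}\label{eq:rec}
Y_{t+1}(v,w)=\alpha_vY_t(v,w)+(1-\alpha_v)\mathbf 1\{\Lambda_t(v)=w\}
\end{equation}
satisfy $Y_t(\Lambda_t(v),v)\ge\max_wY_t(w,v)-C/N$ for all $t<T$ and all $v$.
\end{claim}

\begin{proof}
A \emph{best reply} of $v$ to $Y$ is a vertex $w$ maximizing $Y(w,v)$. We use the following fact:
\begin{equation}\label{eq:flat}
\text{if all vertices of one side share a best reply, then every reply is best for each of them.}
\end{equation}
Indeed, if $Y(w_0,v)\ge Y(w,v)$ for all $v$ on that side, then summing over $v$ forces equality throughout.

We build the sequence in \emph{rounds}. A round starts with an admissible array and a nondegenerate language of best replies to it. For the first round, such a language exists by \eqref{eq:flat}. Within a round the array follows \eqref{eq:rec}, which preserves admissibility. Each vertex keeps its image if that is still a best reply, and otherwise switches to any best reply. The languages stay nondegenerate: if $\Lambda_{t+1}$ were constant on one side, then by \eqref{eq:flat} no vertex of that side would have switched.

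\emph{Step 1: locks persist and no new edges appear.} If $\Lambda_t(v)=w$ and $\Lambda_t(w)=v$, then $Y_t(w,v)$ is maximal in its column and receives the increment in \eqref{eq:rec}. So it remains maximal, and locks persist within a round. If $v$ switches to $w$ at time $t+1$, then $Y(w,v)$ has overtaken an entry that was at least as large. It must have received the increment, so $\Lambda_t(w)=v$. Therefore the set of undirected edges
\[
E_t=\big\{\{v,\Lambda_t(v)\}:v\in V\big\}
\]
satisfies $E_{t+1}\subseteq E_t$. Note also that $|E_t|=m+n-u(\Lambda_t)$.

Call $S$ consecutive times of a round a \emph{plateau} if $u(\Lambda_t)$ is constant on them. On a plateau, both $E_t$ and the set of locks are constant. A plateau occurs within $(m+1)S$ steps, and we end the round with its first plateau.

\emph{Step 2: on a plateau, unused symbols point to locked objects.} Number the times of the plateau $0,\dots,S-1$. Let $j^*$ be a symbol to which no object points at time $0$. Such a symbol exists because $m<n$. It lies on exactly one edge $\{j^*,i\}$, and this edge is not a lock. Hence, throughout the plateau, $j^*$ points to $i$ and no object points to $j^*$.

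Suppose that $i$ is unlocked. Among the last $n+1$ times there are $s<s'$ with $\Lambda_s(i)=\Lambda_{s'}(i)=j$, say. The entry $Y(j^*,i)$ receives the increment at every step. The entry $Y(j,i)$ misses it at time $s$, because $\Lambda_s(j)\ne i$. Consequently
\[
Y_{s'}(j^*,i)-Y_{s'}(j,i)\ge(1-\alpha_J)\alpha_J^{s'-1-s}-2C_0\alpha_J^{s'}\ge\gamma(1-p)^n-C/N>0 .
\]
This contradicts the fact that $j$ is a best reply of $i$ at time $s'$. So $i$ is locked, and the plateau has $r\ge1$ locks.

If $r=m$, then no object points to an unlocked symbol. The language is therefore constant and aligned on the plateau, and we stop.

\emph{Step 3: if $r<m$, the next round can be made to gain a lock.} At the end of the plateau,
\[
Y_S(v,\cdot)=\alpha_v^SY_0(v,\cdot)+(1-\alpha_v^S)\hat Y(v,\cdot),
\]
where $\hat Y(v,\cdot)$ is a convex combination of the point masses at $\Lambda_0(v),\dots,\Lambda_{S-1}(v)$. We start the next round from $\hat Y$, which changes each entry by at most $(C_0+1)/N$. The entries of $\hat Y$ lie in $[0,1]$ and equal $1$ on the $r$ locks. Also $\hat Y(i',j^*)=0$ for every object $i'$, so every object is a best reply of $j^*$.

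Call an object \emph{free} if it belongs to none of the $r$ locks. Choose best replies to $\hat Y$ that keep these locks. If all objects then point to the same symbol, redirect one free object to $j^*$, as \eqref{eq:flat} permits. Finally, if some free object points to $j^*$, let $j^*$ point back to it. Otherwise let $j^*$ point to any free object.

This language is not constant on the objects, by construction. It is not constant on the symbols, since $j^*$ points to a free object and $r\ge1$. Either it has more than $r$ locks, or no object points to $j^*$ and $j^*$ points to an unlocked object. In the second case, Step 2 shows that the first $S$ times of the new round are not a plateau. In both cases the next plateau has more than $r$ locks.

The construction thus stops after at most $m$ rounds. The recursion \eqref{eq:rec} does not amplify differences between arrays. Omitting the replacements by $\hat Y$ therefore changes each entry by at most $m(C_0+1)/N$, which proves the claim.
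\end{proof}

\subsection{Following the path}

We now prescribe the mutations of a bounded number of agents, who keep every language available and settle all near ties. Keeping strategies available is also the role of Sandholm's committed agents \cite{San12}. Here it is part of an event whose probability we bound, and the model is unchanged.

\begin{claim}\label{cl:follow}
From any state, with probability at least $(\epsilon/N)^{C\log N}$, the next $C\log N$ periods contain $S$ consecutive periods in which one and the same aligned language is the only fittest language.
\end{claim}

\begin{proof}
Let $b$ be a large constant divisible by $n!$, to be chosen below. Set aside $K$ \emph{sentinels}, one assigned to each language. For each $w\in V$, also set aside a \emph{team} of $bK$ agents, with $b$ assigned to each language. These $N_0=K+(m+n)bK$ agents are the \emph{pilots}. The other $N'=N-N_0$ agents form the \emph{crowd}.

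The pilots \emph{support} a nondegenerate language $\Lambda$ if they speak their assigned languages, with one exception. In team $w$, the images of $w$ are spread evenly over $\Lambda^{-1}(w)$, or over the whole opposite side if $\Lambda^{-1}(w)$ is empty.

Let $v$ lie on a side of size $a$. The fraction of team $w$ in which $w$ points to $v$ is at least $1/(a-1)$ if $w=\Lambda(v)$, by nondegeneracy. It is at most $1/a$ for every other $w$. Among the pilots outside team $w$, this fraction is exactly $1/a$. So the pilots contribute at least $bK/n^2$ more to the count $Nx_t(\Lambda(v),v)$ than to any other count $Nx_t(w,v)$.

Whatever the state, a pilot makes a prescribed change at one vertex or at none with probability at least $p\epsilon/K$. In $m+n$ such steps, the pilots can acquire their assigned languages. After that, one such step suffices to support any nondegenerate language, or to pass from one to another.

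Call the time after these $m+n$ steps $-1$. Let $Z'_t$ be defined like $Z_t$, but for the crowd alone; it also satisfies \eqref{eq:mean}. Apply Claim~\ref{cl:path} with $Y_0=Z'_0$, and require the pilots to support $\Lambda_t$ at each time $0\le t<T$. The requirement at time $0$ depends on the simultaneous move of the crowd. This does not affect the probability bound, since pilots and crowd move independently given the state.

We also require the crowd to move almost exactly according to its conditional mean. The $h$ crowd members who speak a given language are redistributed by a multinomial law, with probabilities $q_1,\dots,q_K$, say. A most likely outcome $(h_1,\dots,h_K)$ has probability at least $(N+1)^{-K}$. Moving one agent cannot make it more likely, so $h_{r'}q_r\le(h_r+1)q_{r'}$ for all $r,r'$. Summing over $r'$ gives $h_r\ge hq_r-1$, and hence $|h_r-hq_r|\le K$. We require such an outcome for every language at every step from time $0$ on.

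We show by induction that $\Lambda_t$ is then the only fittest language at time $t$. If this holds before time $t$, then \eqref{eq:mean}, \eqref{eq:rec} and $\alpha_v\le1-\gamma$ show that $Z'_t$ and $Y_t$ differ by at most $C/N'$ in each entry. By Claim~\ref{cl:path}, the crowd's contribution to $Nx_t(\Lambda_t(v),v)$ is then at least its contribution to any $Nx_t(w,v)$, minus a constant $C'$. This constant does not depend on $b$. Choose $b$ with $bK/n^2>C'+2m$. Then
\[
Nx_t(\Lambda_t(v),v)>Nx_t(w,v)+2m\qquad\text{for all $v$ and all }w\ne\Lambda_t(v).
\]
A sentinel speaks $\Lambda_t$, so by \eqref{eq:fit} it is the only fittest language.

There are at most $T+m+n+1\le C\log N$ steps. Each meets our requirements with conditional probability at least $(p\epsilon/K)^{N_0}(N+1)^{-K^2}$, and the claim follows.
\end{proof}

\subsection{Retaining alignment}

From now on the chain is stationary and indexed by $t\in\mathbb Z$. Let $\Delta(L,L')=2m-\pi(L,L')$. This is a symmetric function with nonnegative integer values, and $\Delta(L,L)=0$ exactly when $L$ is aligned. We extend it bilinearly to distributions. Put
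\[
\bar Z_t(v,w)=\sum_{s\ge1}(1-\alpha_v)\alpha_v^{s-1}\ell_{t-s}(v,w).
\]
By \eqref{eq:mean}, each entry of $Z_t-\bar Z_t$ is a geometrically weighted sum of martingale differences. Each difference is a sum of $N$ conditionally independent centered terms of size at most $C/N$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\Pr\big(\|Z_t-\bar Z_t\|_\infty>y\big)\le Ce^{-cNy^2}\qquad(y>0).
\end{equation}

For $L=(P,Q)$, we measure its failures against the languages imitated in the past by
\[
H_t(L)=\gamma\sum_{s\ge1}\ \sum_{L'=(P',Q')}\ell_{t-s}(L')\Big[\alpha_J^{s-1}\big(m-\tr(PQ')\big)+\alpha_I^{s-1}\big(m-\tr(P'Q)\big)\Big].
\]
All terms are nonnegative. The bounds on $\alpha_v$ give $H_t(L)\le2m$ and
\begin{align}
H_t(L)&\ge\gamma(1-p)^{s-1}\Delta(L,\ell_{t-s})\qquad(s\ge1),\label{eq:Hlow}\\
H_{t+1}(L)&\le(1-\gamma)H_t(L)+\gamma\,\Delta(L,\ell_t).\label{eq:Hup}
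\end{align}
Since $\beta_v(1-\alpha_v)=\gamma$, equation \eqref{eq:fit} can be written as
\begin{equation}\label{eq:fitH}
\frac{N-1}Nf=\text{const}-H_t(L)+O\big(\|Z_t-\bar Z_t\|_\infty+1/N\big),
\end{equation}
where the constant term does not depend on $L$. Let $H_t^*$ be the largest value of $H_t$ on a fittest language at time $t$, and put $\eta=N^{-(1-\kappa)/4}$.

\begin{claim}\label{cl:retain}
We have $\E H_0^*\le C\eta$.
\end{claim}

\begin{proof}
Let $B_t$ be a language maximizing $\ell_t$, with ties broken in a fixed order, so that $\ell_t(B_t)\ge1/K$. Call $t$ \emph{typical} if $\|Z_t-\bar Z_t\|_\infty\le\eta$ and $B_t$ has a speaker at each of the times $t,\dots,t+K$. Given the state at time $t$, each agent independently copies $B_t$ and then stays inactive for $K$ steps with probability at least $\gamma(1-p)^K/K$. Together with \eqref{eq:azuma}, this shows that $t$ is atypical with probability at most $Ce^{-cN\eta^2}$. By \eqref{eq:fitH}, there is a constant $C_1$ such that, at typical times,
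\begin{equation}\label{eq:near}
H_t^*\le H_t(A)+C_1\eta\qquad\text{for every language $A$ spoken at time $t$.}
\end{equation}

Put $\delta=C_1\eta/\gamma$. Call $t$ \emph{anchored} if $H_t(B_t)\le\delta$ and $B_t=B_s$ for some $t-K\le s<t$. Suppose that $t$ is anchored and that $t,\dots,t+K$ are typical. We show that $H_r^*\le2\delta$ for $t\le r\le t+K$, and that some time in $(t,t+K]$ is anchored.

Let $A=B_t$. We prove by induction that $H_r(A)\le(1-\gamma)^{r-t}\delta$ on this interval. Given the bound at time $r$, \eqref{eq:near} gives $H_r^*\le2\delta$. Since $\ell_s(A)\ge1/K$ and $r-s\le2K$, \eqref{eq:Hlow} shows that every fittest language $L$ at time $r$ satisfies
\[
\gamma(1-p)^{2K}\Delta(L,A)/K\le2\delta .
\]
For large $N$ the integer $\Delta(L,A)$ must vanish. Thus $\Delta(A,\ell_r)=0$, and \eqref{eq:Hup} gives the bound at time $r+1$.

Two of the $K+1$ languages $B_t,\dots,B_{t+K}$ coincide. At the later of the two times, say $r>t$, we have $H_r(B_r)\le(1-\gamma)\delta+C_1\eta=\delta$. So $r$ is anchored, as asserted.

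The run of $S$ periods in Claim~\ref{cl:follow} ends at an anchored time $t$. Indeed, $B_t=B_{t-1}$, and \eqref{eq:Hup} gives $H_t(B_t)\le2m(1-\gamma)^{S-1}\le\delta$. Now let $\tau=\lceil\exp(N^{(1+3\kappa)/4})\rceil$, and note that
\[
\kappa<\frac{1+3\kappa}4<\frac{1+\kappa}2,\qquad N\eta^2=N^{(1+\kappa)/2}.
\]
Divide $[-\tau,0]$ into blocks of length $C\log N$. Since $\epsilon\ge e^{-N^\kappa}$, each block contains such a run with conditional probability at least $\exp(-CN^\kappa\log N)$. So, for large $N$, the interval contains an anchored time except with probability at most $\eta$. By a union bound, all times in $[-\tau,K]$ are typical except with probability at most $\eta$. When both events occur, passing from one anchored time to the next gives $H_0^*\le2\delta$. Otherwise we use $H_0^*\le2m$.
\end{proof}

Claim~\ref{cl:retain} still allows an unaligned language to be imitated, as in the example of Section~3.2. The last step shows that this cannot happen often, because such a language is unfit for a long time afterwards.

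\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $D$ be the largest integer with $(1-p)^{-D}\le\eta^{-1/2}$, so that $D\asymp\log N$. By \eqref{eq:Hlow}, Claim~\ref{cl:retain} and stationarity,
\begin{equation}\label{eq:off}
\E\,\Delta(\ell_s,\ell_t)\le C\sqrt\eta\qquad\text{for }1\le|t-s|\le D.
\end{equation}
Fix $L,L'$ with $\Delta(L,L')\ge1$, allowing $L=L'$. Put $y_t=\min\{\ell_t(L),\ell_t(L')\}$ and $\Sigma=\sum_{t=1}^Dy_t$. Since $(\Sigma-1)^2\ge0$ and $y_t^2\le y_t$,
\[
\Sigma\le1+\Sigma^2-\Sigma\le1+2\sum_{s<t}y_sy_t\le1+2\sum_{s<t}\Delta(\ell_s,\ell_t),
\]
where the sums run over $1\le s<t\le D$. Taking expectations and dividing by $D$ gives
\[
\E y_0\le1/D+CD\sqrt\eta\le C/\log N.
\]
Summing over unaligned $L=L'$ proves the first assertion. Since $\ell_0(L)\ell_0(L')\le y_0$, summing over all pairs with $\Delta(L,L')\geq1$ also gives
\begin{equation}\label{eq:diag}
\E\,\Delta(\ell_0,\ell_0)\le C/\log N .
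\end{equation}

Averaging \eqref{eq:fit} over the agents gives $W=2\sum_{i,j}x_0(i,j)x_0(j,i)+O(1/N)$, where $i\in I$ and $j\in J$. Substitute the definition of $Z_0$ and use its row sums. This yields
\[
W_\epsilon-W=2\beta_I\beta_J\Big(m-\sum_{i,j}Z_0(i,j)Z_0(j,i)\Big)+O(1/N).
\]
By \eqref{eq:azuma}, replacing $Z_0$ by $\bar Z_0$ causes an error of expected absolute value $O(N^{-1/2})$. Finally,
\[
0\le m-\sum_{i,j}\bar Z_0(i,j)\bar Z_0(j,i)\le\sum_{s,t\ge1}(1-\alpha_I)\alpha_I^{s-1}(1-\alpha_J)\alpha_J^{t-1}\,\Delta(\ell_{-s},\ell_{-t}).
\]
The weights on the right sum to one. By \eqref{eq:off} and \eqref{eq:diag}, the terms with $s,t\le D$ contribute at most $C/\log N$ in expectation. The other terms have total weight at most $2(1-\gamma)^D\le CN^{-c}$. This proves the second assertion.
\end{proof}

\section{Concluding Remarks}

In populations of at least three agents, rare mutations select exactly the optimal states when $m=n$, and exclude no language when $m\ne n$. Under the hypotheses of Theorem~\ref{thm:large}, or those of Theorem~\ref{thm:equal} with $\epsilon$ below a fixed threshold, a large population nevertheless attains the fitness $W_\epsilon$. This is the fitness it would have if every imitator were handed the same aligned language.

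Some ranges are not covered. For $m\ne n$, Theorem~\ref{thm:large} requires a common revision probability, and we do not treat mutation rates below $e^{-N^\kappa}$ except in the limit $\epsilon\to0$. We also do not know whether the rate $1/\log N$ is optimal. For $m=n$, Theorem~\ref{thm:equal} is informative only when $C\epsilon<1$, and the method of Section~4 does not apply because there is no spare symbol. The question raised in \cite{FTS} about general interaction graphs is not addressed here.

\begin{appendices}
\section{The Rare-Mutation Limit}

The following reduction is due to Fudenberg and Imhof \cite{FI06}. We include the short argument because our agents need not be exchangeable.

\begin{proposition}\label{prop:embedded}
Fix the population, and suppose that the matrix $R$ in \eqref{eq:R} is irreducible, with stationary distribution $\sigma$. Then $\mu_\epsilon(A^N)\to\sigma(A)$ for every language $A$ as $\epsilon\to0$.
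\end{proposition}
\begin{proof}
From every state, the next state is homogeneous with probability bounded below, uniformly in $\epsilon\le1/2$. A homogeneous state is left with probability $O(\epsilon)$. Hence the other states have stationary mass $O(\epsilon)$. An excursion among them has bounded mean length, so it contains a further mutation with probability $O(\epsilon)$.

Now observe the chain only when it is homogeneous. The observed chain moves from $A^N$ to $B^N\ne A^N$ with probability $N\epsilon R(A,B)+O(\epsilon^2)$. Its stationary distribution $\sigma_\epsilon$ is $\mu_\epsilon$ conditioned on the homogeneous states. Dividing its balance equations by $N\epsilon$ gives $\sigma_\epsilon R-\sigma_\epsilon=O(\epsilon)$. Every limit point of $\sigma_\epsilon$ is therefore stationary for $R$, and so equals $\sigma$.
\end{proof}
\end{appendices}

\end{document}
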